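# Multi-Object Tracking with Optional Splitting Is NP-Hard to Approximate Within Every Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking objects that divide amounts to selecting a maximum-weight forest of lineages in a directed acyclic graph of detections. Mihaylova, Piepenbrock and Textor proved that finding an optimal forest is NP-hard. Here we ask: (1) How close to the optimum can an efficient algorithm get? (2) How much does additional running time help?

We show that, on graphs with $n$ nodes, approximation within $(\log n)^A$ is NP-hard for every constant $A$. This holds with a single initial object, at most $3\log n$ frames, and no object forced to divide. The result also applies to the maximum binary tree problem in acyclic graphs, where NP-hardness was known for constant factors.

For optional two-way splitting and at most $3\log n$ frames, we give a matching algorithm. Under the Exponential Time Hypothesis, the best ratio attainable on these instances in deterministic time $2^{O(B)}$ is $n^{\Theta(\log\log B/\log B)}$, for regularly growing budgets $B$ between $\log^3 n$ and a small power of $n$.

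## 1 INTRODUCTION

*Multi-Object Tracking* (MOT) is the task of assembling detections from successive frames into trajectories. If the objects never divide, network flow algorithms find the best assembly. Dividing objects such as cells produce lineage trees, and the resulting optimization problems are treated with heuristics or general-purpose solvers [Haubold et al., 2016].

Mihaylova et al. [2026] express this task as a degree-restricted subgraph problem, *one-to-many MOT* (O2M-MOT). Their main theorem states that it is NP-complete even when an object has at most two children. The theorem leaves open whether nearly optimal lineages can be found efficiently.

The closest work on that question concerns the *maximum binary tree* problem in directed acyclic graphs, a special case of O2M-MOT. Chandrasekaran et al. [2021] showed that every constant approximation factor is NP-hard, and they excluded larger factors under the Exponential Time Hypothesis (ETH). To our knowledge, theirs are the strongest bounds stated for that problem so far.

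Related problems have been studied in network design. Guo et al. [2019] approximate degree-bounded directed Steiner trees in quasi-polynomial time, but their solutions may exceed the degree bounds. Azar et al. [2026] and Belgi and Nutov [2026] prove superpolylogarithmic hardness for directed Steiner tree under exponential-time assumptions. That problem has polylogarithmic approximations in quasi-polynomial time, which our results rule out for tracking under ETH.

We study instances in which splitting is permitted but never required. Writing $n$ for the number of nodes and $T$ for the number of frames, our contributions are:

1. Approximation within $(\log n)^A$ is NP-hard for every constant $A$, even for $T\le 3\log n$. Under ETH, no superpolylogarithmic factor is NP-hard on instances with polylogarithmically many frames.

2. Under ETH, deterministic time $2^{O(B)}$ does not suffice for ratio $n^{c\log\log B/\log B}$. Here $c>0$ is a constant, and $B=B(n)$ is any budget between $\log n$ and $n^c$ that satisfies a mild regularity condition.

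3. For $T=O(\log n)$ and $\log^3 n\le B\le n$, a deterministic algorithm achieves ratio $n^{O(\log\log B/\log B)}$ in time $2^{O(B)}$. It accepts arbitrary nonnegative weights and obeys all degree restrictions.

4. For every sufficiently large constant $T$, the best polynomial-time ratio lies between $\Omega(T/\log T)$ and $O(T)$, unless P = NP.

The table compares the factors excluded for maximum binary tree, and hence for O2M-MOT with optional splitting.

| Running time | Assumption | Chandrasekaran et al. [2021] | This paper |
|---|---|---|---|
| Polynomial | P ≠ NP | every constant | $(\log n)^A$ for every $A$ |
| Polynomial | ETH | $n^{O(1/\log\log n)}$ | $n^{\Omega(\log\log\log n/\log\log n)}$ |
| $2^{O(\log^A n)}$, fixed $A\ge1$ | ETH | $2^{O(\log^{1-\varepsilon}n)}$ | $n^{\Omega(\log\log\log n/\log\log n)}$ |

Section 2 collects the tools we use, and Section 3 defines the problem. The lower bounds are proved in Section 4 and the algorithm is given in Section 5. Reversing time turns every result about splitting into one about merging.

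## 2 BACKGROUND

**Graphs.** Trees are directed away from their root, and logarithms are binary. A *fan* with $\ell\ge2$ leaves is a tree with outdegrees at most 2 whose $\ell$ leaves all have depth $\lceil\log\ell\rceil$. It has fewer than $4\ell$ nodes.

**Approximation.** An algorithm has *ratio* $\rho$ if it always returns a feasible solution of weight at least $\mathrm{OPT}/\rho$. All algorithms in our statements are deterministic. Running times omit a factor polynomial in the input length.

**Satisfiability.** In a *3CNF-5* formula, every clause contains three distinct variables and every variable occurs in exactly five clauses. A formula with $m$ clauses therefore has $3m/5$ variables. We use the following form of the PCP theorem [Feige, 1998]. There are a constant $\delta\in(0,1)$ and a polynomial-time reduction from 3-SAT to 3CNF-5 formulas that maps satisfiable formulas to satisfiable ones and unsatisfiable formulas to *far* ones. A formula is far if every assignment violates at least $\delta m$ clauses.

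ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$ [Impagliazzo and Paturi, 2001]. The reduction above has polynomial size. Hence ETH gives a constant $\eta\in(0,1)$ such that satisfiable and far formulas cannot be distinguished in time $O(2^{m^\eta})$.

**Expanders.** There are constants $\Delta_0\ge2$ and $\lambda_0\in(0,1)$ with the following property (see Dinur [2007]). For every $m$, one can construct in time polynomial in $m$ a $\Delta_0$-regular undirected multigraph on $m$ vertices, possibly with loops, whose normalized adjacency matrix has norm at most $\lambda_0$ on the vectors orthogonal to the all-ones vector.

## 3 PROBLEM DEFINITION

We first recall the problem of Mihaylova et al. [2026] and then name the two classes of instances that we consider.

### 3.1 THE TRACKING GRAPH

**Definition 1** (O2M-MOT)**.** *A* tracking graph *is a directed acyclic graph $G=(V,E,w)$ with a source $s$, a sink $t$, and nonnegative rational edge weights. Every* inner *node $v\notin\{s,t\}$ has a set $O(v)$ of permitted outdegrees. A* solution *is a subgraph in which each included inner node $v$ has indegree 1 and outdegree in $O(v)$. The goal is to find a solution of maximum total edge weight.*

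Nodes included in a solution are called *used*. We write $n\ge2$ for the number of inner nodes. The *depth* $T$ is the largest number of inner nodes on a directed path.

### 3.2 OPTIONAL SPLITTING

**Definition 2** (Optional Splitting)**.** *An instance has* optional splitting *if every $O(v)$ is $\{1\}$ or $\{1,2\}$.*

Both the reduction and the experiments of Mihaylova et al. [2026] use restrictions of this kind. Our algorithm applies to this whole class. Our lower bounds hold in a smaller one.

**Definition 3** (Plain Instance)**.** *An instance is* plain *if its inner nodes are divided into frames such that:*

- *edges between inner nodes lead from one frame to the next;*
- *the successors of $s$ are the nodes of the first frame, and every inner node has an edge to $t$;*
- *every inner node has $O(v)=\{1,2\}$, indegree at most 8, and outdegree at most 15;*
- *edges into $t$ have weight 0, and all other edges have weight 1.*

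*It is* single-root *if the first frame contains one node.*

The solutions of a plain instance correspond to forests of binary trees rooted in the first frame, since leaves can always be joined to $t$. The weight of a solution is its number of used inner nodes. Up to reversing the edges, a single-root plain instance is thus an instance of the rooted maximum binary tree problem.

## 4 THEORETICAL RESULTS

For comparison, we begin with the two results that we strengthen. Our proofs use neither.

**Theorem 1** (Mihaylova et al., 2026)**.** *Deciding whether an O2M-MOT instance has a solution of at least a given weight is NP-complete, even if $O(v)\subseteq\{1,2\}$ for all inner nodes.*

**Theorem 2** (Chandrasekaran et al., 2021)**.** *Maximum binary tree in directed acyclic graphs has no polynomial-time constant-ratio algorithm unless P = NP. Under ETH, it has no polynomial-time algorithm with ratio $\exp(O(\log n/\log\log n))$, and no quasi-polynomial-time algorithm with ratio $\exp(O(\log^{1-\varepsilon}n))$ for any $\varepsilon>0$.*

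Our main result is the following.

**Theorem 3.**

*(a) For every constant $A>0$, it is NP-hard to approximate O2M-MOT within $(\log n)^A$, even on single-root plain instances with $T\le3\log n$.*

*(b) There is a constant $c_0>0$ such that, for every sufficiently large constant $T$, it is NP-hard to approximate O2M-MOT within $c_0T/\log T$ on plain instances of depth at most $T$.*

Call a function $B(n)$ *regular* if $\log B(n)/\log n$ is nonincreasing for large $n$. Examples are $\log^A n$, $2^{\sqrt{\log n}}$ and $n^\varepsilon$.

**Theorem 4.** *Assume ETH. There is a constant $c>0$ such that the following holds for every regular $B=B(n)$ with $\log n\le B\le n^c$ for large $n$. No algorithm with running time $2^{O(B)}$ achieves ratio*

$$n^{c\log\log B/\log B}$$

*on single-root plain instances with $T\le3\log n$.*

**Corollary 1.** *The bounds of Theorems 3(a) and 4 hold for the rooted maximum binary tree problem in directed acyclic graphs.*

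The reduction rests on a gadget that we call a *stage*. For a satisfiable formula, a solution can use all inputs and all outputs of a stage. For a far formula, using a fraction $p$ of the inputs yields only a fraction $p-\Omega(p^2)$ of the outputs, provided $p$ is not too small. A series of $d$ stages then creates a gap of $\Omega(d)$.

The saving over earlier work lies in the size. Each stage enlarges the graph by a factor polynomial in $d$, *independently of the size of the formula*. We can therefore let $d$ grow with the formula and still have a polynomial-time reduction.

Several ingredients have precedents. The row-and-column gadget below is a simple case of the partition systems used for set cover [Feige, 1998]. The $1/d$ decay is that of a critical branching process, which also underlies the hardness of group Steiner tree [Halperin and Krauthgamer, 2003]. The final amplification is a self-improvement step in the manner of Karger et al. [1997] and Chandrasekaran et al. [2021].

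To handle small sets of inputs, we use a standard sampling property of expanders (see the Appendix for the proof).

**Lemma 1.** *Given $m$ and $d\ge1$, one can compute in time polynomial in $m$ and $d$ an integer $\Delta$ with $2\le\Delta\le(2d)^{O(1)}$, depending only on $d$, and a map $\Gamma:[m]\times[\Delta]\to[m]$ such that:*

*(a) every element of $[m]$ has exactly $\Delta$ preimages;*

*(b) if $S\subseteq[m]$ has size $pm$ with $p\ge1/d$, then at most $\delta m/2$ elements have fewer than $p\Delta/2$ preimages in $S\times[\Delta]$.*

### 4.1 A SINGLE STAGE

Fix $d\ge1$ and a 3CNF-5 formula $\phi$ whose clauses are indexed by $[m]$. Take $\Delta$ and $\Gamma$ from Lemma 1, and put

$$g=10\Delta,\qquad r=60\Delta^2,\qquad \gamma=\delta/240 .$$

A stage consists of the following parts.

**Inputs and choice nodes.** There are $m$ inputs. Input $u$ is the root of a fan with $\Delta$ leaves, called *choice nodes*. Its $i$-th choice node belongs to the clause $\Gamma(u,i)$. Thus every clause has $\Delta$ choice nodes.

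**Options.** Every choice node has two *slots*, which serve only as labels. For each slot $\sigma$ and each of the seven assignments $\alpha$ to the clause's variables that satisfy the clause, there is an *option* node $(\sigma,\alpha)$. The choice node has an edge to each of its 14 options.

**Outputs.** For a variable $x$, let $\Sigma_x$ be the set of slots belonging to clauses that contain $x$. Then $|\Sigma_x|=5\cdot\Delta\cdot2=g$. We create a $g\times g$ grid of outputs for $x$, with rows and columns indexed by $\Sigma_x$. In total there are $(3m/5)g^2=rm$ outputs.

**Links to the outputs.** For each variable $x$ of its clause, the option $(\sigma,\alpha)$ *requests* row $\sigma$ of the grid of $x$ if $\alpha(x)$ is true, and column $\sigma$ otherwise. The option is the root of a private fan with $3g$ leaves. These leaves are joined bijectively, by one edge each, to the $3g$ requested outputs.

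A stage has at most $m(4\Delta+14\Delta\cdot12g+r)\le30rm$ nodes. Every path from an input to an output has exactly $\lceil\log\Delta\rceil+\lceil\log3g\rceil+2\le2\log r$ edges. An output has at most $4+4$ incoming edges, and no node has more than 14 outgoing edges.

Below, copies of the stage are placed in plain instances in such a way that edges enter a copy only at its inputs.

**Lemma 2.**

*(a) If $\phi$ is satisfiable, the stage contains disjoint binary trees rooted at the inputs whose leaves are exactly the outputs.*

*(b) If a solution uses $pm$ inputs of a stage, it uses at most $prm$ outputs and at most $6prm$ nodes of the stage.*

*(c) If, in addition, $\phi$ is far and $p\ge1/d$, it uses at most $(p-\gamma p^2)rm$ outputs.*

*Proof.* (a) Let $\tau$ satisfy $\phi$. Take all input fans. For each slot $\sigma$, take the option $(\sigma,\alpha)$ that agrees with $\tau$, together with its fan and its links to the outputs. Every choice node now has two children. If $\tau(x)$ is true, each row of the grid of $x$ is requested once and no column is requested. If $\tau(x)$ is false, the same holds with rows and columns exchanged. Hence every output receives exactly one edge.

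(b) Let $S$ be the set of used inputs. An option can be used only if it lies below an input in $S$, and a choice node has at most two used options. At every choice node below $S$, *mark* exactly two options, including all the used ones. This marks $2\Delta pm$ options.

Let $a_x$ and $b_x$ count the marked options that set $x$ to true and to false, respectively. Then

$$a_x+b_x\le g\qquad\text{and}\qquad\sum_x(a_x+b_x)=6\Delta pm .$$

The used outputs in the grid of $x$ lie in a union of at most $a_x$ rows and at most $b_x$ columns. Their number is at most $g^2-(g-a_x)(g-b_x)=g(a_x+b_x)-a_xb_x$. Summing over $x$, the number of used outputs is at most

$$prm-\sum_x a_xb_x. \tag{1}$$

This gives the first bound. Each used input accounts for at most $4\Delta+2\Delta\cdot12g\le5r$ used nodes other than outputs, which gives the second.

(c) Let $\tau$ set $x$ to true if and only if $a_x\ge b_x$. Exactly $\min(a_x,b_x)$ marked options disagree with $\tau$ on $x$. Therefore

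$$\sum_xa_xb_x=\sum_{\text{marked }(\sigma,\alpha)}\ \ \sum_{x:\,\alpha(x)\ne\tau(x)}\max(a_x,b_x), \tag{2}$$

where the inner sum ranges over variables of the option's clause.

The assignment $\tau$ violates at least $\delta m$ clauses. By Lemma 1(b), at least $\delta m/2$ of these have at least $p\Delta/2$ choice nodes below $S$, and thus at least $p\Delta$ marked options.

Let $C$ be such a clause. Every variable $x$ of $C$ has $\max(a_x,b_x)\ge p\Delta/2$. Every marked option of $C$ satisfies $C$, so it disagrees with $\tau$ on at least one variable. Hence (2) is at least

$$\frac{\delta m}{2}\cdot p\Delta\cdot\frac{p\Delta}{2}=\gamma p^2rm .$$

Substituting this into (1) proves the claim. □

### 4.2 STAGES IN SERIES

A *cascade* has levels $0,\dots,d$, where level $j$ consists of $mr^j$ nodes. For each $j<d$, we divide level $j$ arbitrarily into groups of $m$ nodes and make each group the inputs of a new stage. The outputs of these stages form level $j+1$. Put

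$$M=mr^d,\qquad K=2/\gamma,\qquad U=KM/d .$$

Note that $K\ge4$ is an absolute constant.

**Lemma 3.** *If $\phi$ is far, a solution uses at most $U$ nodes in level $d$ of a cascade, and at most $7U$ nodes of the cascade in total.*

*Proof.* Let $p_j$ be the used fraction of level $j$. Lemma 2(b) gives $p_{j+1}\le p_j$.

A stage with input fraction $p$ has output fraction at most

$$\psi(p)=p-\gamma p^2+\gamma/d^2 .$$

For $p\ge1/d$ this follows from Lemma 2(c). For smaller $p$ it follows from Lemma 2(b), because then $\psi(p)\ge p$. Since $\psi$ is concave, averaging over the stages of a level gives $p_{j+1}\le\psi(p_j)$.

We claim that

$$p_j\le\frac{K}{j+1}\qquad(0\le j\le d). \tag{3}$$

If $p_j<2/d$, this follows from $j+1\le2d$ and $K\ge4$. Otherwise $p_i\ge2/d$ for all $i\le j$. For $i<j$ we then have $p_{i+1}\le p_i(1-\gamma p_i/2)$, and so $1/p_{i+1}\ge1/p_i+\gamma/2$. It follows that $1/p_j\ge1+\gamma j/2\ge(j+1)/K$, which proves (3).

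Taking $j=d$ gives the first assertion. For the second, we combine (3), Lemma 2(b), and the inequality $d/(d-i)\le i+1$ for $0\le i<d$. As $r\ge240$, the number of used nodes is at most

$$\sum_{j=0}^{d-1}\frac{6Kmr^{j+1}}{j+1}=6KM\sum_{i=0}^{d-1}\frac{r^{-i}}{d-i}\le6U\sum_{i\ge0}(i+1)r^{-i}\le7U. \qquad\square$$

A *block* is a fan with $m$ leaves followed by a cascade whose level 0 consists of these leaves. It has one root and $M$ *exits*, namely the nodes of level $d$.

The graph $G_{d,k}$ consists of $k$ generations of blocks. The first generation is a single block. Every exit in one of the first $k-1$ generations is the root of its own block in the next generation. We add $s$, $t$, weights and restrictions as in Definition 3, which gives a single-root plain instance.

**Lemma 4.** *The instance $G_{d,k}$ has $M^k\le n\le M^{k+1}$ and $T\le3\log n$. If $\phi$ is satisfiable, then $\mathrm{OPT}\ge M^k$. If $\phi$ is far, then $\mathrm{OPT}\le16U^k$.*

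*Proof.* There are at most $2M^{k-1}$ blocks, each with at most $4m+30m\sum_{j=1}^dr^j\le61M$ nodes. Thus $n\le122M^k\le M^{k+1}$. The last frame alone has $M^k$ nodes. Moreover,

$$T\le1+k\big(\lceil\log m\rceil+2d\log r\big)\le1+2k\log M\le3\log n .$$

If $\phi$ is satisfiable, we take all block fans and apply Lemma 2(a) in every stage. The resulting binary tree contains the entire last frame.

Suppose that $\phi$ is far. By Lemma 3, a block has at most $U$ used exits and at most $7U+4m\le8U$ used nodes. A block whose root is unused has no used nodes. Generation $j$ therefore has at most $U^{j-1}$ blocks with used nodes. Since $U\ge2$, the weight is at most $8\sum_{j=1}^kU^j\le16U^k$. □

### 4.3 THE LOWER BOUNDS

*Proof of Theorem 3.* (a) Set $d=\lceil\sqrt{\log m}\,\rceil$. Then $d\log r=O(d\log 2d)=o(\log m)$, so $M\le m^2$ for large $m$. Let $n_k$ be the number of inner nodes of $G_{d,k}$. For all sufficiently large $m$ and all $k\ge1$, we have

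$$n_k\le m^{4k}\qquad\text{and}\qquad\frac{M^k}{16U^k}\ge\Big(\frac{d}{16K}\Big)^k>(\log m)^{k/3}. \tag{4}$$

Take the constant $k=3\lceil A\rceil+3$. The graph can then be built in polynomial time, and for large $m$,

$$(\log n_k)^A\le(4k\log m)^A\le(\log m)^{k/3}.$$

By Lemma 4 and (4), an algorithm with ratio $(\log n)^A$ distinguishes satisfiable from far formulas. Formulas of bounded size can be solved directly.

(b) Use a single cascade, with level 0 as the first frame of a plain instance. Its depth is at most $1+2d\log r=O(d\log2d)$, independently of $m$. We can therefore choose a constant $d=\Omega(T/\log T)$ for which the depth is at most $T$. By Lemmas 2(a) and 3, the optimum is at least $M$ for satisfiable formulas and at most $7KM/d$ for far ones. The gap is $d/(7K)=\Omega(T/\log T)$. □

*Proof of Theorem 4.* Put $c=\eta/72$, and suppose that an algorithm with the stated time and ratio exists. Keep $d=\lceil\sqrt{\log m}\,\rceil$, and let $m$ be large.

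For each $k\le m^{\eta/2}$, build $G_{d,k}$ and run the algorithm on it for at most $2^{m^{2\eta/3}}$ steps. Accept if some run returns a solution of weight greater than $16U^k$. This takes time $O(2^{m^\eta})$, and by Lemma 4 it never accepts a far formula. We show that it accepts every satisfiable formula, contradicting ETH.

We have $B(n_1)\le m^{4c}\le m^{\eta/2}$, and $B(n_k)\ge\log n_k\ge k$ for all $k$. Hence there is a smallest $k\ge1$ with $B(n_{k+1})>m^{\eta/2}$. It satisfies $k\le B(n_k)\le m^{\eta/2}$, so this value of $k$ is tried.

Lemma 4 gives $n_k\le n_{k+1}\le n_k^3$. By regularity, $B(n_{k+1})\le B(n_k)^3$. Writing $B=B(n_k)$, we obtain

$$m^{\eta/6}\le B\le m^{\eta/2}.$$

The run on $G_{d,k}$ therefore finishes within the time limit. The logarithm of its ratio is at most

$$c\cdot4k\log m\cdot\frac{\log\log m}{(\eta/6)\log m}=\frac k3\log\log m .$$

By Lemma 4 and (4), the returned solution has weight greater than $16U^k$. □

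The same gadget shows why optional splitting is the relevant case for approximation. In $G_{1,1}$, keep edges to $t$ only in the last frame. Set $O(v)=\{2\}$ at nodes with at least two successors, and $O(v)=\{1\}$ elsewhere. A solution of positive weight must then send $rm$ edges into distinct outputs. By Lemma 2 and its proof, this is possible for satisfiable formulas and impossible for far ones. With forced splitting, no finite ratio is achievable in polynomial time unless P = NP.

## 5 APPROXIMATE TRACKING OF DIVIDING OBJECTS

We now show that the lower bounds have the right order for graphs of small depth.

**Theorem 5.** *Consider an O2M-MOT instance with optional splitting and depth $T$. Given integers $L\ge1$ and $Q\ge2$, put*

$$\kappa=1+\lfloor T/L\rfloor+\big\lfloor\log_Q\min(n,2^T)\big\rfloor .$$

*There is a deterministic algorithm with ratio $2(12L)^\kappa$ and running time $n^{O(QL\kappa)}$.*

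**Corollary 2.** *The following hold for instances with optional splitting.*

*(a) For every constant $T$, ratio $24(T+1)$ is achievable in polynomial time.*

*(b) If $T=O(\log n)$, then for any given $B$ with $\log^3n\le B\le n$, ratio $n^{O(\log\log B/\log B)}$ is achievable in time $2^{O(B)}$.*

*(c) Fix $A\ge1$ and $\varepsilon\in(0,1)$. If $T\le\log^An$, ratio $(\log n)^{O(A/\varepsilon)}$ is achievable in time $2^{O(n^\varepsilon)}$. Consequently, under ETH, no factor $(\log n)^{\omega(1)}$ is NP-hard on these instances.*

The algorithm cuts lineages into small pieces, solves a linear program over sequences of pieces, and rounds it from the roots downward. The program is modelled on the path relaxation of Bateni et al. [2009], and the sampling follows Garg et al. [2000]; see also Guo et al. [2019]. Thinning a tree so that only nearby conflicts matter is an idea used by Bamas and Rohwedder [2022] for max-min degree arborescences. We thin once per piece and lose a factor $O(L)$ each time.

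**Layering.** Place $s$ in frame 0 and $t$ in frame $T+3$. Place an inner node $v$ in frame $1+\ell$, where $\ell$ is the largest number of inner nodes on a path ending at $v$. Subdivide every edge by one new node, with $O=\{1\}$, in each frame that it skips. Put the weight of the original edge on one of the resulting edges that touches neither $s$ nor $t$.

This preserves solutions and their weights, and the graph now has $O(n^3)$ nodes. We call frame $T+2$ the *last* frame and disregard $s$ and $t$ from here on.

A solution is now a set of node-disjoint *lineages*. A lineage is a tree with its root in frame 1, all its leaves in the last frame, and at most $\max O(v)$ children at each node $v$. It has at most $n$ leaves, because its leaves correspond to original edges into $t$. It also has at most $2^T$ leaves, because only original nodes can split.

**Pieces.** A *piece* is a tree in the layered graph that has between 1 and $2QL$ edges, height at most $L$, and at most $\max O(v)$ children at each node $v$. Its leaves outside the last frame are its *ports*.

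**Lemma 5.** *The edges of a lineage can be partitioned into pieces, one rooted at the root of the lineage and one at each port, such that every root-to-leaf path uses at most $\kappa$ pieces.*

*Proof.* Let $v$ be a node of the lineage outside the last frame, with $\ell$ leaves below it. Call a node of its subtree *heavy* if it lies outside the last frame, has distance less than $L$ from $v$, and has more than $\ell/Q$ leaves below it.

The heavy nodes form a subtree containing $v$, with fewer than $Q$ nodes in each of at most $L$ frames. The lineage edges leaving heavy nodes therefore form a piece. We apply this construction at the root and then recursively at every port.

A port is not heavy. It thus lies at distance $L$ from the root of its piece, or it has at most a $1/Q$ fraction of that root's leaves below it. All ports lie in frames up to $T+1$, so a path meets at most $\lfloor T/L\rfloor$ ports of the first kind. It meets at most $\lfloor\log_Q\min(n,2^T)\rfloor$ ports of the second kind. □

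*Proof of Theorem 5.* A *chain* is a sequence $h=(P_1,\dots,P_j)$ of pieces, with $0\le j\le\kappa$, such that:

- $P_1$ is rooted in frame 1;
- each $P_{i+1}$ is rooted at a port of $P_i$;
- the sets of non-root nodes of the pieces are pairwise disjoint.

For $j\ge1$, let $N(h)$ be the set of non-root nodes of $P_j$, and let $w(h)$ be the weight of $P_j$. The ports of $h$ are those of $P_j$. The ports of the empty chain $\emptyset$ are the nodes of frame 1. A *site* is a pair $(h,u)$ in which $u$ is a port of $h$. We write $h'\succ h$ if $h$ is a proper prefix of $h'$. There are $n^{O(QL\kappa)}$ chains.

**The relaxation.** We use variables $y_h\ge0$ with $y_\emptyset=1$, and maximize $\sum_{h\ne\emptyset}w(h)y_h$ subject to

$$\sum_{\substack{P\text{ rooted at }u\\ hP\text{ a chain}}}y_{hP}=y_h\qquad\text{for every site }(h,u), \tag{5}$$

$$\sum_{h'\succ h:\ z\in N(h')}y_{h'}\le y_h\qquad\text{for every chain }h\text{ and node }z. \tag{6}$$

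For $h=\emptyset$, the equality in (5) is replaced by $\le$.

Decompose an optimal solution by Lemma 5. Setting $y_h=1$ for the chains of this decomposition, and $y_h=0$ otherwise, satisfies (5) and (6). The optimal value $Y$ of the program is therefore at least OPT. Let $y$ be an optimal basic solution.

**The rounding.** Put $q=1/(6L)$. Independently at every site $(h,u)$ with $y_h>0$, we select at most one piece. Each $P$ occurring in (5) is selected with probability $q\,y_{hP}/y_h$. The remaining sites select nothing. A chain is *active* if each of its pieces is selected at the corresponding site. A chain $h$ with $j$ pieces is thus active with probability $q^jy_h$.

A *route* is a pair $R=(h,z)$, where $h$ is a nonempty chain and $z$ is a leaf of its final piece in the last frame. The route determines a path $\pi_R$ from frame 1 through the successive pieces of $h$ to $z$. It is *clean* if $h$ is active and every nonempty active chain $h'$ with $N(h')\cap\pi_R\ne\emptyset$ is a prefix of $h$. We output the union of the paths of all clean routes.

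**The output is a solution.** Suppose that a node $v$ outside frame 1 lies on two clean routes, with chains $h$ and $h'$. Then $v\in N(f)\cap N(f')$ for prefixes $f$ of $h$ and $f'$ of $h'$. Since $f'$ is active and the first route is clean, $f'$ is also a prefix of $h$. The disjointness condition on chains gives $f=f'$.

All clean routes through $v$ therefore enter it in the final piece of $f$, and hence by the same edge. If $v$ is not a leaf of that piece, they also leave $v$ within that piece. If $v$ is a port, they leave it within the single piece selected at $(f,v)$. Likewise, all clean routes starting at a node $v$ of frame 1 begin with the piece selected at $(\emptyset,v)$.

Thus all degree bounds hold. Every path ends in the last frame, so the output is a set of disjoint lineages.

**Routes are often clean.** Fix a route $R=(h,z)$ with $h=(P_1,\dots,P_j)$ and $y_h>0$. For $0\le i\le j$, let $h_i$ be the prefix of length $i$. The *side sites* of $h_i$ are its sites other than the one at the root of $P_{i+1}$. For $i=j$, all sites of $h_j$ are side sites.

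Let $\mathcal E_i$ be the event that successive selections, starting at a side site of $h_i$, extend $h_i$ to a chain $h'$ with $N(h')\cap\pi_R\ne\emptyset$. The route is clean exactly when $h$ is active and none of $\mathcal E_0,\dots,\mathcal E_j$ occurs. These $j+2$ conditions depend on disjoint sets of sites, so they are independent.

Consider a chain $h'$ that extends $h_i$ by $\ell\ge1$ pieces. The required $\ell$ selections are made with probability $q^\ell y_{h'}/y_{h_i}$. The set $N(h')$ lies within the $(\ell+1)L$ frames following the root of $P_i$, or following frame 1 if $i=0$. The path $\pi_R$ has at most $(\ell+1)L$ nodes in these frames. Applying (6) to $h_i$ and each of these nodes gives

$$\Pr[\mathcal E_i]\le\sum_{\ell\ge1}(\ell+1)Lq^\ell=Lq\,\frac{2-q}{(1-q)^2}\le3Lq=\frac12 .$$

Consequently,

$$\Pr[R\text{ is clean}]\ge q^jy_h\,2^{-(j+1)}\ge\frac{y_h}{2(12L)^\kappa}. \tag{7}$$

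**The weight.** In every piece, designate one outgoing edge of each non-leaf node as *principal*. An edge of $\pi_R$ is *charged* to $R$ if all later edges of $\pi_R$ are principal in their pieces. Let $\omega(R)$ be the total weight charged to $R$, and put

$$Z=\sum_{R\text{ clean}}\omega(R).$$

Suppose an edge is charged to two clean routes. As shown above, both traverse it in the final piece of the same prefix. From there they follow the same principal edges and the same selected pieces, so the routes coincide. The output therefore has weight at least $Z$.

Now fix a nonempty chain $f$ and a node $v$ of its final piece. Consider the routes $(h,z)$ that have $f$ as a prefix, visit $v$ in that piece, and use only principal edges afterwards. We claim that their values $y_h$ sum to $y_f$.

To see this, follow the principal edges from $v$ to a leaf $u$ of the piece. If $u$ lies in the last frame, the only such route is $(f,u)$. If $u$ is a port, the claim follows from (5) by downward induction on the length of $f$. (If $f$ has length $\kappa$ and has a port, then (5) forces $y_f=0$.)

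Applying the claim to the head of every edge of every final piece gives $\sum_{R=(h,z)}\omega(R)y_h=Y$. By (7),

$$\mathbb E[Z]\ge\frac{Y}{2(12L)^\kappa}\ge\frac{\mathrm{OPT}}{2(12L)^\kappa}.$$

**Derandomization.** We can compute $\mathbb E[Z]$ for any independent distributions at the sites. Fix a route $R$. For a site $(f,u)$, let $F(f,u)$ be the probability that selections starting there produce no chain $h'$ with $N(h')\cap\pi_R\neq\emptyset$. Then

$$F(f,u)=\Pr[\text{nothing is selected at }(f,u)]+\sum_{P:\,N(fP)\cap\pi_R=\emptyset}\Pr[P\text{ is selected at }(f,u)]\prod_{u'\text{ port of }P}F(fP,u').$$

The probability that $R$ is clean equals the probability that its chain is active, multiplied by the product of $F$ over all its side sites.

No site occurs twice in any product, so all numbers have length polynomial in the size of the linear program. We may therefore fix the selections one site at a time without decreasing the conditional expectation of $Z$. The total running time is $n^{O(QL\kappa)}$. □

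*Proof of Corollary 2.* (a) Take $L=T+1$ and $Q=2^{T+1}$, so that $\kappa=1$.

(b) Take $L=\lceil\log B\rceil$ and $Q=\lceil B^{1/4}\rceil$, and solve instances of bounded size exactly. Then $\kappa=O(\log n/\log B)$, which gives the ratio. Since $L\kappa=O(\log n)$ and $\log^2n\le B^{2/3}$, the running time is $2^{O(B^{1/4}\log^2n)}\le2^{O(B)}$.

(c) Take $L=T+1$ and $Q=\lceil n^{\varepsilon/2}\rceil$. Then $\kappa\le1+2/\varepsilon$, which gives the ratio and the running time.

Suppose that some factor $(\log n)^{\omega(1)}$ were NP-hard on these instances. The reduction would map 3-SAT formulas with $\nu$ variables to instances with $n\le\nu^b$, for a constant $b\ge1$. With $\varepsilon=1/(2b)$, our algorithm beats that factor for all large $n$. It would decide 3-SAT in time $2^{O(\sqrt\nu)}$, contradicting ETH. □

## 6 DISCUSSION AND CONCLUSIONS

We have strengthened the NP-hardness of tracking with splitting to hardness within every polylogarithmic factor. The result needs only one initial object, equal rewards, sparse links, and the same optional splitting rule at every detection. For instances with optional splitting and depth at most $3\log n$, Theorem 4 and Corollary 2(b) determine, under ETH, the logarithm of the best ratio up to a constant factor. This covers regular, efficiently computable budgets from $\log^3n$ to $n^c$.

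The hardness depends on restricting where tracks may start. Suppose that every detection is joined to both $s$ and $t$ by edges of weight 0, as in the experiments of Mihaylova et al. [2026]. With optional splitting, a set of links then extends to a solution exactly when each detection $v$ has at most one incoming link and at most $\max O(v)$ outgoing links. This is a weighted bipartite $b$-matching problem and can be solved in polynomial time. Our lower bounds concern models in which every object must descend from one present in the first frame.

Three gaps remain. First, our matching upper bounds require small depth, so larger factors might be NP-hard on graphs with polynomially many frames. Second, we do not claim that the ETH bound is optimal for polynomial time, and the recent constructions for directed Steiner tree may be adaptable to that regime. Third, for a constant number of frames, a factor of $O(\log T)$ separates our two bounds.

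## References

Yossi Azar, Debmalya Panigrahi, and Or Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan, 2026. arXiv:2612.30711.

Étienne Bamas and Lars Rohwedder. Better trees for Santa Claus, 2022. arXiv:2211.14259.

MohammadHossein Bateni, Moses Charikar, and Venkatesan Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *STOC*, 2009.

Amir Belgi and Zeev Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree, 2026. arXiv:2612.31515.

Karthekeyan Chandrasekaran, Elena Grigorescu, Gabriel Istrate, Shubhang Kulkarni, Young-San Lin, and Minshen Zhu. The maximum binary tree problem. *Algorithmica*, 83, 2021. arXiv:1909.07915.

Irit Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

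Naveen Garg, Goran Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

Xiangyu Guo, Guy Kortsarz, Bundit Laekhanukit, Shi Li, Daniel Vaz, and Jiayi Xian. On approximating degree-bounded network design problems, 2019. arXiv:1907.11404.

Eran Halperin and Robert Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

Carsten Haubold, Janez Aleš, Steffen Wolf, and Fred A. Hamprecht. A generalized successive shortest paths solver for tracking dividing targets. In *ECCV*, 2016.

Russell Impagliazzo and Ramamohan Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

David Karger, Rajeev Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98, 1997.

Mihaela Mihaylova, Jelle Piepenbrock, and Johannes Textor. Globally optimal multi-object tracking with splitting and merging. In *UAI*, PMLR 337:4514–4527, 2026.

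## A PROOF OF LEMMA 1

Let $j\ge1$ be the smallest integer with $\lambda_0^{2j}\le\delta/(8d)$. Let $W$ be the $j$-th power of the adjacency matrix of the $m$-vertex expander from Section 2, and put $\Delta=\Delta_0^j\le(2d)^{O(1)}$.

The matrix $W$ is symmetric, has nonnegative integer entries, and has row sums $\Delta$. Let $\Gamma(u,1),\dots,\Gamma(u,\Delta)$ list each $C\in[m]$ exactly $W_{uC}$ times. Symmetry gives (a).

For (b), let $\mathbf 1_S$ be the indicator vector of $S$, and put $f=W\mathbf 1_S/\Delta$. Then $\Delta f_C$ is the number of preimages of $C$ in $S\times[\Delta]$. The vector $\mathbf 1_S-p\mathbf 1$ is orthogonal to $\mathbf 1$, so

$$\sum_C(f_C-p)^2\le\lambda_0^{2j}\,\|\mathbf 1_S-p\mathbf 1\|^2\le\frac{\delta pm}{8d}.$$

Every $C$ with $f_C<p/2$ contributes more than $p^2/4$ to the left-hand side. The number of such $C$ is therefore at most $\delta m/(2dp)\le\delta m/2$. □
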